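# The Per-Agent Cost of Training a Graph Neural Network Controller Online: A Logarithmic Upper Bound and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov certificates for graph neural network (GNN) controllers trained online bound the total error of a network of $N$ agents. This paper asks what can be guaranteed to each agent. We consider fully actuated second-order agents that start near known references and use a GNN with node-specific weights and normalized aggregation. We introduce an update law that weights backpropagation by a local softmax of accumulated tracking errors. It needs one extra state per agent and no knowledge of $N$. On every fixed graph, each agent's squared error integrated over $[0,T]$ is $O(\log N+\varepsilon^2T)$, where $\varepsilon$ bounds the approximation error plus the Taylor remainder at one node. In contrast, constant-gain Lyapunov backpropagation can give one agent a cost of order $N$ when $\varepsilon=0$, and a permanent error of order one when $\varepsilon\le N^{-1/2}$. The logarithm is essentially unavoidable. Every deterministic local controller with fixed state dimension and bounded gain has worst-case cost $\Omega(\log N/(\log\log N)^3)$ on a sequence of graphs, even when $\varepsilon=0$. If adaptation acts only through the GNN weights, the bound is $\Omega(\log N)$ for any state dimension.

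## I. Introduction

Agents that move close to one another interact through forces that are hard to model in advance. GNNs are natural models for these forces, because a few exchanges between neighbors suffice to evaluate them on a network of any size. To use this scalability in a controller that learns during operation, one needs a guarantee that remains informative for an individual agent as the network grows.

Lyapunov-based update laws for all layers of a deep network were derived in [2]. Fallin, Nino, Patil, Bell, and Dixon [1] extended the approach to GNNs and graph attention networks (GATs) [3] by giving each node its own weights. Their theorem bounds the stacked error of all agents, with gain conditions and an ultimate bound that depend on $N$. Other work retrains a linear component of a GNN online [4], implements backpropagation by message passing [5], or proves consensus and stationarity of distributed training [6]. These results do not determine how the closed-loop error of the worst agent scales. Scaling limits are known for linear consensus and formation controllers [7], [8], but they concern disturbance rejection and stability rather than the cost of learning.

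The difficulty is that the weights of one node affect the outputs of several agents. An update that helps one agent can harm another, so errors can travel through the network and collect at one place. A sum of local Lyapunov functions does not detect this.

In this work, attention is placed in the backward pass: each node gives priority to the agents it influences that have suffered the most error. We study the controller loop of [1], in which each fully actuated agent follows a reference available to it. The graph is fixed and message passing is instantaneous. There are three results.

1. With normalized aggregation and bounded initial errors, every agent has cumulative squared error $O(\log N+\varepsilon^2T)$. The gains and constants do not depend on the graph or its degrees. Under polynomial volume growth, $\log N$ can be replaced by $\log T$ (Theorem 1 and Corollary 1).
2. With constant adaptation gains, a single agent can pay a cost of order $N$, and the model error can be amplified by a factor of order $\sqrt N$ in steady state (Theorem 2).
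3. In the worst case, no deterministic local controller with fixed memory and bounded gain improves on $\log N$ by more than a power of $\log\log N$. This covers nonlinear and time-varying controllers that know the graph and need not contain a neural network (Theorem 3).

All layers are adapted. As in [1], [2], the Taylor remainder of a nonlinear parameterization is treated as a model error, so no global optimality of nonconvex training is claimed.

Several tools are borrowed. Exponential weighting is a standard way to control the largest of many losses [9], [10], and it has been used locally for positive linear programs [11]. Our Lyapunov function couples these weights to the squared parameter errors in the manner of Sherman's regularizer for static $\ell_\infty$ regression [12]. The lower bound combines high-girth indistinguishability [13], a Lieb–Robinson propagation estimate [14], and the counting behind one-way communication bounds [15].

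## II. Preliminaries

### A. Notation

The Euclidean and induced norms are written $\|\cdot\|$, and the maximum norm is $\|\cdot\|_\infty$. Logarithms are natural, and $a_+\triangleq\max\{a,0\}$. Absolute values of matrices and inequalities between them are entrywise.

For $\bar\theta>0$, we use the projection operator (cf. [16, Appendix E])
$$
\operatorname{proj}(\theta,v)\triangleq v-\min\Big\{1,\Big(\frac{\|\theta\|}{\bar\theta}-1\Big)_+\Big\}\frac{(\theta^\top v)_+}{\|\theta\|^2}\,\theta ,
$$
which is taken to equal $v$ when $\|\theta\|\le\bar\theta$. It is locally Lipschitz and has norm at most $\|v\|$. The ball $\|\theta\|\le2\bar\theta$ is invariant under $\dot\theta=\operatorname{proj}(\theta,v)$. If $\|\theta^*\|\le\bar\theta<\|\theta\|$, then $(\theta^*-\theta)^\top\theta<0$. Hence
$$
(\theta^*-\theta)^\top\operatorname{proj}(\theta,v)\ge(\theta^*-\theta)^\top v\quad\text{whenever }\|\theta^*\|\le\bar\theta. \tag{1}
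$$

### B. Graphs

Let $G=(V,E)$ be a connected undirected graph with $N$ nodes and hop distance $\operatorname{dist}$. The neighbors of $i$ form the set $\mathcal N_i$, and $\bar{\mathcal N}_i^k\triangleq\{j:\operatorname{dist}(i,j)\le k\}$.

A *normalized aggregation matrix* is a matrix $S\in\mathbb R^{N\times N}$ with $S_{ij}=0$ for $j\notin\bar{\mathcal N}_i^1$ and $\sum_j|S_{ij}|\le1$. Mean aggregation is an example on every graph. Given $S$, define the row-stochastic matrix $\Pi$ by $\Pi_{ij}\triangleq|S_{ij}|/2$ for $j\ne i$. Its diagonal entries are at least $1/2$, so
$$
I\le2\Pi,\qquad |S|\le2\Pi. \tag{2}
$$

## III. Graph Neural Network Architectures

Node $i$ has an input $\kappa_i$ and its own weights $\theta_i\in\mathbb R^p$, which may be measured from pretrained values. Set $\phi_i^{(0)}\triangleq\kappa_i$ and, for $\ell=1,\dots,k$,
$$
\phi_i^{(\ell)}\triangleq\mathcal U^{(\ell)}\Big(\theta_i,\ \phi_i^{(\ell-1)},\ \sum_jS_{ij}\,\mathcal M^{(\ell)}\big(\theta_i,\theta_j,\phi_i^{(\ell-1)},\phi_j^{(\ell-1)}\big)\Big), \tag{3}
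$$
where the layer maps $\mathcal U^{(\ell)},\mathcal M^{(\ell)}$ are $C^2$. The output is $\phi_i\triangleq\phi_i^{(k)}$, and $\nabla_j\phi_i$ denotes its Jacobian with respect to $\theta_j$.

On bounded sets, a GAT layer with smooth scores has this form: one averages the numerator and the denominator of its softmax and then divides. Sum aggregation has this form after rescaling, in which case the layer maps depend on the maximum degree.

**Lemma 1.** *For every $K>0$ there are constants $J,H$, depending only on $K$ and the layer maps, with the following property. If all $\kappa_j,\theta_j,\theta_j'$ have norm at most $K$, then on every graph*
$$
\|\nabla_j\phi_i(\theta)\|\le J\,(\Pi^k)_{ij},
$$
$$
\Big\|\phi_i(\theta')-\phi_i(\theta)-\sum_j\nabla_j\phi_i(\theta)(\theta_j'-\theta_j)\Big\|\le H\max_j\|\theta_j'-\theta_j\|^2 .
$$

*Proof:* See the Appendix. ∎

## IV. Problem Formulation

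### A. System Dynamics

Agent $i$ has state $Q_i\triangleq(q_i,\dot q_i)\in\mathbb R^{2n}$ and dynamics
$$
\ddot q_i=h_i(t,Q)+u_i, \tag{4}
$$
where $Q\triangleq(Q_j)_{j\in V}$. The unknown function $h_i$ is piecewise continuous in $t$ and locally Lipschitz in $Q$. The GNN input is $\kappa_i\triangleq(Q_i,x_i(t))$, where $x_i$ is any piecewise continuous signal measured by agent $i$.

Each agent knows a $C^2$ reference $q_{d,i}$ and its first two derivatives. In target tracking, this is the agent's estimate of the target, produced for example by the observer of [1]. The error of that estimate adds to the errors bounded here. Define
$$
e_i\triangleq q_i-q_{d,i},\qquad r_i\triangleq\dot e_i+e_i .
$$
Fix $\rho,\bar\theta>0$. Let $\mathcal D$ be the set of $(t,Q)$ with $\|e_j\|,\|r_j\|\le\rho$ for all $j$. Let $\Theta$ be the set of $\theta$ with $\|\theta_j\|\le2\bar\theta$ for all $j$. Put $P\triangleq\Pi^k$.

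**Assumption 1.** On $\mathcal D\times\Theta$, $\|\nabla_j\phi_i\|\le JP_{ij}$ for all $i,j$.

**Assumption 2.** There are unknown constant weights with $\|\theta_j^*\|\le\bar\theta$ such that, on $\mathcal D\times\Theta$ and for all $i$,
$$
\Big\|h_i-\phi_i(\theta)-\sum_j\nabla_j\phi_i(\theta)(\theta_j^*-\theta_j)\Big\|\le\varepsilon .
$$

*Remark 1.* Suppose that $q_{d,i},\dot q_{d,i},x_i$ are uniformly bounded. Lemma 1 then gives Assumption 1 with $J$ independent of the graph. If also $\|h_i-\phi_i(\theta^*)\|\le\varepsilon_0$ on $\mathcal D$, then Assumption 2 holds with $\varepsilon=\varepsilon_0+9H\bar\theta^2$. It holds with $\varepsilon=\varepsilon_0$ when $\phi$ is affine in the weights.

*Remark 2.* The affine case covers a nonparametric class of heterogeneous interactions. Let $h_i=\sum_jS_{ij}f_j(\kappa_i,\kappa_j)$, where each agent $j$ has its own unknown function $f_j$, bounded by one and 1-Lipschitz on a common compact input set. Take a smooth partition of unity $(b_a)$ whose supports have diameter at most $\varepsilon$, and use the messages $\sum_ab_a(\kappa_i,\kappa_j)\theta_{j,a}$. Choosing $\theta^*_{j,a}$ as a value of $f_j$ on the support of $b_a$ verifies Assumption 2. Thus any $\varepsilon>0$ is attained with $p$, $J$, and $\bar\theta$ independent of the graph.

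### B. Objective

The objective is to minimize, for the worst agent, the cost
$$
\mathcal J_i(T)\triangleq\int_0^T\|r_i\|^2dt .
$$
This cost controls both position and velocity errors. Expanding $\|\dot e_i+e_i\|^2$ gives
$$
\int_0^T\big(\|e_i\|^2+\|\dot e_i\|^2\big)dt\le\mathcal J_i(T)+\|e_i(0)\|^2 . \tag{5}
$$

## V. Control Synthesis

### A. Controller Design

With weight estimates $\hat\theta_j$ and a gain $k_r>0$, let
$$
u_i=\ddot q_{d,i}-\dot e_i-k_rr_i-\phi_i(\hat\theta). \tag{6}
$$
Substitution into (4) yields
$$
\dot r_i=-k_rr_i+h_i-\phi_i(\hat\theta). \tag{7}
$$

### B. Adaptive Update Law Design

Each agent maintains a scalar score
$$
\dot s_i=\mu\|r_i\|^2-\sigma s_i,\qquad s_i(0)=0, \tag{8}
$$
where $\mu>0$, and $\sigma\ge0$ is an optional forgetting rate. Let $w_i\triangleq\exp(s_i)$ and $\omega_j\triangleq\sum_iP_{ij}w_i$, which is positive because $P_{jj}>0$. For $\gamma>0$, the update law is
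$$
\dot{\hat\theta}_j=\operatorname{proj}\Big(\hat\theta_j,\ \frac{\gamma}{\omega_j}\sum_iw_i\,\nabla_j\phi_i(\hat\theta)^\top r_i\Big). \tag{9}
$$

Node $j$ therefore averages the directions $\nabla_j\phi_i^\top r_i/P_{ij}$, over the agents with $P_{ij}>0$, using the attention coefficients
$$
\beta_{ji}\triangleq\frac{P_{ij}\exp(s_i)}{\sum_lP_{lj}\exp(s_l)} .
$$
In particular, $\|\dot{\hat\theta}_j\|\le\gamma J\max_{i\in\bar{\mathcal N}_j^k}\|r_i\|$. Large scores change priorities but do not produce a large adaptation gain.

The sum in (9) is computed by one backward pass through (3), started from $w_ir_i$ at each output. The vector $\omega=(\Pi^\top)^kw$ is computed in the same $k$ rounds with one extra scalar per message. Each agent has $p+1$ controller states, and the size of a message does not depend on the graph.

## VI. Stability Analysis

Define $B\triangleq\rho^2/2+9\bar\theta^2/\gamma$ and select the gains so that
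$$
k_r\rho>\varepsilon+3J\bar\theta,\qquad \mu=\frac{k_r}{4B}. \tag{10}
$$
Only a crude upper bound on $\varepsilon$ is needed for this choice. For an agent $o$ and $\delta\in[0,1]$, define
$$
Z_o(\delta)\triangleq\sum_{i\in V}(1+\delta)^{-\operatorname{dist}(o,i)/k},\qquad \varepsilon_\delta\triangleq\varepsilon+3\delta J\bar\theta .
$$
Note that $Z_o(0)=N$. The parameter $\delta$ appears only in the analysis.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (10) hold. Suppose that $\hat\theta(0)\in\Theta$ and $\|e_i(0)\|,\|r_i(0)\|<\rho$ for all $i$. Then the solution of (4), (6), (8), (9) exists for all $t\ge0$ and remains in $\mathcal D\times\Theta$. For every agent $o$, every $T\ge0$, and every $\delta\in[0,1]$,*
$$
\int_0^T\exp\big(-\sigma(T-t)\big)\|r_o(t)\|^2dt\le\frac{4B}{k_r}\log\big(2Z_o(\delta)\big)+\frac{2\varepsilon_\delta^2}{k_r^2}\min\Big\{T,\frac1\sigma\Big\}, \tag{11}
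$$
*where $1/0=\infty$. In particular, for $\sigma=0$,*
$$
\max_{o\in V}\mathcal J_o(T)\le\frac{4B}{k_r}\log(2N)+\frac{2\varepsilon^2}{k_r^2}\,T. \tag{12}
$$

*Proof:* Let $\tilde\theta_j\triangleq\theta_j^*-\hat\theta_j$. The projection keeps $\hat\theta$ in $\Theta$, so $\|\tilde\theta_j\|\le3\bar\theta$. While the solution is in $\mathcal D$, the assumptions give $\|h_i-\phi_i(\hat\theta)\|\le\varepsilon+3J\bar\theta$. By (7) and $\dot e_i=-e_i+r_i$, both $\|r_i(t)\|$ and $\|e_i(t)\|$ are then at most
$$
\max\big\{\|e_i(0)\|,\ \|r_i(0)\|,\ (\varepsilon+3J\bar\theta)/k_r\big\}<\rho .
$$
Hence the solution never leaves $\mathcal D$. Since also $0\le s_i\le\mu\rho^2\min\{t,1/\sigma\}$, it exists for all time.

Put $\psi_i\triangleq(1+\delta)^{-\operatorname{dist}(o,i)/k}$. If $P_{ij}>0$, then $\operatorname{dist}(i,j)\le k$, and so
$$
|\psi_j-\psi_i|\le\delta\psi_i,\qquad\psi_j\le2\psi_i. \tag{13}
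$$
Consider the Lyapunov function
$$
\Psi\triangleq\sum_iw_iV_i,\qquad V_i\triangleq\psi_i\Big(B+\frac12\|r_i\|^2\Big)+\frac1{2\gamma}\sum_jP_{ij}\psi_j\|\tilde\theta_j\|^2 .
$$
Because $P$ is row-stochastic, (13) and the definition of $B$ give
$$
B\psi_i\le V_i\le2B\psi_i. \tag{14}
$$
Differentiating and using $\sum_iw_iP_{ij}=\omega_j$ yields
$$
\dot\Psi=\sum_iw_i\dot s_iV_i+\sum_iw_i\psi_ir_i^\top\dot r_i-\frac1\gamma\sum_j\psi_j\omega_j\tilde\theta_j^\top\dot{\hat\theta}_j .
$$
By (8), (10), and (14), the first term is at most
$$
\sum_iw_i\psi_i\Big(\frac{k_r}2\|r_i\|^2-\sigma Bs_i\Big).
$$
By (7) and Assumption 2, the second term is at most
$$
\sum_iw_i\psi_i\big(-k_r\|r_i\|^2+\varepsilon\|r_i\|\big)+\sum_{i,j}w_i\psi_i\,r_i^\top\nabla_j\phi_i\,\tilde\theta_j .
$$
By (1) and (9), the third term is at most
$$
-\sum_{i,j}w_i\psi_j\,r_i^\top\nabla_j\phi_i\,\tilde\theta_j .
$$
The two double sums cancel when $\delta=0$. In general, (13) and Assumption 1 bound their total by $3\delta J\bar\theta\sum_iw_i\psi_i\|r_i\|$. With $c\triangleq\varepsilon_\delta^2/(2k_rB)$, completing the square gives
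$$
\dot\Psi\le\sum_iw_i\psi_i\Big(-\frac{k_r}2\|r_i\|^2+\varepsilon_\delta\|r_i\|-\sigma Bs_i\Big)\le B\sum_iw_i\psi_i(c-\sigma s_i). \tag{15}
$$

Let $Z\triangleq Z_o(\delta)$, $W\triangleq\sum_i\psi_iw_i$, and $y\triangleq\log(\Psi/(2BZ))$. By (14), $BW\le\Psi\le2BW$. Therefore $y\le\log(W/Z)$, and $y(0)\le0$. Jensen's inequality for $w\log w$ gives
$$
\sum_i\psi_iw_is_i\ge W\log(W/Z)\ge Wy .
$$
Thus (15) implies
$$
\dot y\le\frac{BW}{\Psi}(c-\sigma y),\qquad0<\frac{BW}\Psi\le1 .
$$
It follows that $\dot y\le c$ when $y\ge0$, and that $\dot y\le0$ when $\sigma y\ge c$. Hence $y(T)\le c\min\{T,1/\sigma\}$.

Finally, $\psi_o=1$, so $Bw_o\le\Psi$ and $s_o(T)\le\log(2Z)+y(T)$. By (8), the left side of (11) equals $s_o(T)/\mu$. Since $1/\mu=4B/k_r$ and $c/\mu=2\varepsilon_\delta^2/k_r^2$, (11) follows. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold for every agent $o$.*

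1. *If $\sigma=0$, then $\limsup_{T\to\infty}\mathcal J_o(T)/T\le2\varepsilon^2/k_r^2$. If also $\varepsilon=0$, then $e_o,\dot e_o\to0$.*
2. *If $\sigma=0$ and $|\bar{\mathcal N}_o^R|\le C_0R^\nu$ for all $R\ge1$, then $\mathcal J_o(T)\le C\log T+4\varepsilon^2T/k_r^2$ for $T\ge2$. The constant $C$ depends on the graph only through $C_0$ and $\nu$.*
3. *If $\sigma>0$, then the scores are bounded. On every time window of length $1/\sigma$, the mean of $\|r_o\|^2$ is at most $12B\sigma\log(2N)/k_r+6\varepsilon^2/k_r^2$.*

*Proof:* Part 1 follows from (12) and Barbalat's lemma, since $\dot r_o$ is bounded. For part 2, $\log(1+\delta)\ge\delta/2$ gives
$$
Z_o(\delta)\le1+C_0\sum_{R\ge1}R^\nu\exp\big(-\delta R/(2k)\big)=O(\delta^{-\nu-1}).
$$
Take $\delta=T^{-1/2}$ in (11) and use $\varepsilon_\delta^2\le2\varepsilon^2+18\delta^2J^2\bar\theta^2$. For part 3, take $\delta=0$ and note that the discount factor exceeds $1/3$ on $[T-1/\sigma,T]$. ∎

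No excitation condition is used. For comparison, an uncompensated constant error of size $\varepsilon$ in (7) already produces a mean square error of $\varepsilon^2/k_r^2$.

## VII. Performance Limits

In this section $n=1$, and the references and the initial agent states are zero. The GNNs have one layer, have one weight per node, and are linear in the weights. By (2), Assumption 1 holds with $J=2$. We take $\bar\theta=1$, and $\varepsilon<1$ in every example. With $\rho=\gamma=1$, $k_r=7$, and $\sigma=0$, the attention law achieves
$$
\max_o\mathcal J_o(T)\le6\log(2N)+\varepsilon^2T/24 . \tag{16}
$$

### A. Constant-Gain Backpropagation

The usual Lyapunov function $\frac12\sum_ir_i^2+\sum_j\tilde\theta_j^2/(2\gamma_j)$ leads to the law
$$
\dot{\hat\theta}_j=\operatorname{proj}\Big(\hat\theta_j,\ \gamma_j\sum_i\nabla_j\phi_i^\top r_i\Big),\qquad\hat\theta(0)=0. \tag{17}
$$
This differs from the design in [1]. For $\phi=S\theta$, the corrected compensation used there reduces to $(\sum_jS_{ij})\hat\theta_i$ and so does not use the neighbors' weights.

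**Theorem 2.** *Consider (6) and (17) with any constants $k_r,\gamma_j>0$, and GNNs of the form $\phi=S\theta$ with $S$ a normalized aggregation matrix.*

*(a) For every connected graph and every agent $o$, there are $S$ and a constant $h$ with $\varepsilon=0$ such that*
$$
\mathcal J_o(\infty)\ge\frac1{20k_r}\sum_j\frac1{\gamma_j}\ge\frac{N}{20k_r\max_j\gamma_j}.
$$

*(b) On every complete binary tree of depth at least two, there are $S$ and a constant $h$ with $\varepsilon\le N^{-1/2}$ such that the root $o$ satisfies $\lim_{t\to\infty}e_o(t)\ge1/(6k_r)$.*

*Proof:* (a) Take a spanning tree rooted at $o$, with parent map $\pi$. For $a\in(0,1]$, let $(S\theta)_o=a\theta_o$ and $(S\theta)_i=(\theta_i-\theta_{\pi(i)})/2$ for $i\ne o$. This matrix is invertible. Let $\theta_j^*=1/3$ for all $j$, and let $h=S\theta^*$.

First omit the projection. With $\Gamma\triangleq\operatorname{diag}(\gamma_j)$, $\xi\triangleq\Gamma^{-1/2}\tilde\theta$, and $K_a\triangleq S\Gamma^{1/2}$,
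$$
\dot r=-k_rr+K_a\xi,\qquad\dot\xi=-K_a^\top r .
$$
In the singular bases of $K_a$, this splits into the modes
$$
\dot r^{(m)}=-k_rr^{(m)}+\lambda_m\xi^{(m)},\qquad\dot\xi^{(m)}=-\lambda_mr^{(m)},\qquad\lambda_m>0 .
$$
Each mode is asymptotically stable, and its energy $(r^{(m)})^2+(\xi^{(m)})^2$ has derivative $-2k_r(r^{(m)})^2$. Hence
$$
|\xi^{(m)}(t)|\le|\xi^{(m)}(0)|,\qquad\int_0^\infty(r^{(m)})^2dt=\frac{\xi^{(m)}(0)^2}{2k_r}.
$$
At $a=0$, the kernel of $K_0$ is spanned by $\xi(0)$, and its left kernel is spanned by the $o$th coordinate vector. As $a\to0$, the singular vectors of the smallest singular value converge to these directions, and the initial energy of all other modes tends to zero. Consequently
$$
\mathcal J_o(\infty)\to\frac{\|\xi(0)\|^2}{2k_r}=\frac1{18k_r}\sum_j\frac1{\gamma_j},\qquad\limsup_{a\to0}\ \sup_{t,j}|\tilde\theta_j(t)|\le\frac13 .
$$
For small $a$ we thus have $|\hat\theta_j|<1$ at all times. The projection is then inactive, which proves (a).

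(b) Let the depth be $D$, and put $b\triangleq2^{-D/2}$. Write $\langle\theta\rangle_i$ for the mean of $\theta$ over the two children of $i$. Define
$$
(S\theta)_i=\begin{cases}-\langle\theta\rangle_o/2,&i=o,\\ b\theta_i/2,&i\text{ a leaf},\\(\theta_i-\langle\theta\rangle_i)/2,&\text{otherwise.}\end{cases}
$$
Let $h_i=b/2$ at the leaves and $h_i=0$ elsewhere. Assumption 2 holds with $\theta^*=0$ and $\varepsilon=b/2\le N^{-1/2}$.

Let $v_i=2^{-\ell}$ at level $\ell<D$, and $v_i=b$ at the leaves. Then $S^\top v=0$ and $\|v\|^2=1+\sum_{\ell<D}2^{-\ell}<3$. Put $c\triangleq\|v\|^{-2}$, and let $\theta_j^\circ\triangleq c\sum_{0\le m<\ell}2^{-m}\in[0,1]$ at level $\ell$. At the leaves $\theta_j^\circ=1-c$, and substitution gives $h-S\theta^\circ=cv/2$.

Let $r^\circ\triangleq cv/(2k_r)$. Then
$$
\dot r=-k_r(r-r^\circ)+S(\theta^\circ-\hat\theta),\qquad S^\top r=S^\top(r-r^\circ).
$$
By (1), the function $\frac12\|r-r^\circ\|^2+\sum_j(\theta_j^\circ-\hat\theta_j)^2/(2\gamma_j)$ has derivative at most $-k_r\|r-r^\circ\|^2$. Barbalat's lemma gives $r\to r^\circ$. Hence $e_o\to c/(2k_r)>1/(6k_r)$. ∎

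In part (b), the root would track perfectly if adaptation were switched off. All of its error is transferred from the leaves by training.

### B. Arbitrary Local Controllers

A *test problem* on a $d$-regular graph has
$$
h_i(t)=\phi_i(\theta^*),\qquad\phi_i(\theta)=\frac1d\sum_{j\in\mathcal N_i}x_j(t)\,\theta_j,
$$
where $|\theta_j^*|\le1$, and each $x_j(t)\in\{0,1\}$ is constant between consecutive integer times. In words, each agent exerts a force of unknown strength on its neighbors while a measured switch is on. There is one unknown number per agent, and $\varepsilon=0$.

Give agent $i$ a controller state $z_i\in\mathbb R^p$ with $z_i(0)=0$, and put $X_i\triangleq(q_i,\dot q_i,z_i)$. We consider two classes, each with range $k\ge1$ and gain $g\ge1$.

- A *local controller with memory $p$* has the form
$$(u_i,\dot z_i)=F_i\big(t,x(t),(X_j)_{j\in\bar{\mathcal N}_i^k}\big),$$
where $\|F_i\|_\infty\le g$ and $F_i$ is $g$-Lipschitz in $X$ for the maximum norm.
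- A *local training law* uses the input (6), with $\hat\theta_j$ the first coordinate of $z_j$. Its update $\dot z_i=F_i$ has the same arguments and is $g$-Lipschitz in $X$. Neither $p$ nor $\|F_i\|_\infty$ is restricted.

The functions $F_i$ are piecewise continuous in $t$. They may depend in any way on $i$ and on the whole graph, but not on $\theta^*$.

The attention law of (16) belongs to both classes, with $p=2$, $k=1$, and an absolute constant $g$. Indeed, (9) becomes $\dot{\hat\theta}_j=\operatorname{proj}(\hat\theta_j,2x_j\sum_{i\in\mathcal N_j}\beta_{ji}r_i)$, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Clipping $r_i,\dot q_i,\hat\theta_j$ to $[-2,2]$ inside $F_i$ makes it bounded and globally Lipschitz. By Theorem 1, this changes no trajectory of a test problem.

**Theorem 3.** *Fix $k$ and $g$.*

*(a) For every $p$, there are $c>0$ and connected regular graphs with $N$ arbitrarily large on which every local controller with memory $p$ has a test problem satisfying*
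$$
\max_o\mathcal J_o(\infty)\ge c\,\frac{\log N}{(\log\log N)^3}.
$$

*(b) For every $k_r$, there are $c>0$ and connected 8-regular graphs with $N$ arbitrarily large on which every local training law has a test problem satisfying*
$$
\max_o\mathcal J_o(\infty)\ge c\log N .
$$

The proof constructs forces that the network cannot learn, but that agree with a test problem throughout a large ball around any given agent.

**Lemma 2.** *For all integers $m,R\ge1$ there is a connected $4m$-regular graph with $2^R\le N\le m(4m)^{2R+3}$, together with a coloring $\chi:V\to\mathbb Z_m$, such that:*

1. *Every node has exactly four neighbors of each color.*
2. *For every $Y\in\{\pm1\}^{V\times\mathbb Z_m}$ and every node $o$, there is $\theta^*\in[-1,1]^V$ with*
$$
\sum_{j\in\mathcal N_i:\ \chi(j)=a}\theta_j^*=Y_{i,a}\qquad\text{for all }i\in\bar{\mathcal N}_o^R,\ a\in\mathbb Z_m .
$$

*Proof:* See the Appendix. ∎

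In either class, the closed-loop vector field of $X_i$ depends only on the states in $\bar{\mathcal N}_i^k$ and is $L$-Lipschitz in the maximum norm. One can take $L=g$ in case (a) and $L=\max\{g,2k_r+2\}$ in case (b). For an integer $T\ge1$, use the graph of Lemma 2 with $R\triangleq k\lceil8LT\rceil$ and $d\triangleq4m$.

A *surrogate problem* is specified by a sign matrix $Y$ and colors $a_0,\dots,a_{T-1}$. On $[\ell,\ell+1)$, it has $x_j=1$ exactly when $\chi(j)=a_\ell$, and it applies the forces $h_i=Y_{i,a_\ell}/d$. It need not be a test problem.

**Lemma 3.** *Fix a controller in either class. For every surrogate problem and every agent $o$, there is a test problem with*
$$
\sqrt{\mathcal J_o^{\rm test}(T)}\ge\sqrt{\mathcal J_o^{\rm sur}(T)}-1 .
$$

*Proof:* See the Appendix. ∎

*Proof of Theorem 3:* Throughout, $T$ is large, and $c_1,c_2,\dots$ are positive constants that depend only on the fixed parameters.

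We begin with (b). Take $m=2$, $a_\ell=0$ for all $\ell$, and $Y_{i,a}=Y_i\triangleq(-1)^{\chi(i)}$. Every node has four neighbors of each sign, so $\sum_iY_i\phi_i(\theta)=0$ for every $\theta$. By (7), the signed mean $\bar r\triangleq N^{-1}\sum_iY_ir_i$ satisfies
$$
\dot{\bar r}=-k_r\bar r+1/8,\qquad\bar r(0)=0,
$$
whatever the training law does. Since $N^{-1}\sum_ir_i^2\ge\bar r^2$, some agent has surrogate cost at least $c_1T$. Lemma 3 gives a test problem with cost at least $c_1T/4$. Lemma 2 gives $\log N\le c_2T$, which proves (b).

For (a), set
$$
m\triangleq\lceil32(p+2)\log T\rceil,\qquad\tau\triangleq\frac1{10g},\qquad\eta\triangleq\frac{\tau}{10d}.
$$

*Step 1: the network has few distinguishable states.* In any surrogate problem, $\|X(t)\|_\infty\le(g+1)T^2$ for $t\le T$. Round each coordinate toward zero to a multiple of $\eta$. Since $1/\eta=O(\log T)$, a rounded coordinate takes at most $T^3$ values. The rounded states $\bar X$ therefore lie in a fixed set of size at most $T^{3N(p+2)}$.

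*Step 2: each rounded state defines a guess of $Y$.* Fix an integer $\ell\in[0,T)$, a rounded state $\bar X$, and a color $a$. Let $X^f$ be the closed-loop solution on $[\ell,\ell+\tau]$ that starts from $\bar X$, with exactly the switches of color $a$ on and with all forces $h_i$ set to zero. Let $I\triangleq[\ell+\tau/2,\ell+\tau]$, and define
$$
\hat Y_{i,a}(\ell,\bar X)\triangleq\begin{cases}+1,&\int_I\dot q_i^f\,dt<0,\\-1,&\text{otherwise.}\end{cases}
$$
These guess matrices are determined by the controller alone. There are at most $T^{1+3N(p+2)}$ of them.

*Step 3: a wrong guess has a cost.* Suppose that in a surrogate problem $X(\ell)$ rounds to $\bar X$ and $a_\ell=a$. Gronwall's inequality gives
$$
\|X-X^f\|_\infty\le(\eta+\tau/d)\exp(g\tau)\qquad\text{on }[\ell,\ell+\tau].
$$
Integrating the difference of the two velocity equations then yields
$$
\Big|\dot q_i-\dot q_i^f-\frac{(t-\ell)Y_{i,a}}d\Big|\le\eta+g\tau\Big(\eta+\frac\tau d\Big)\exp(g\tau)<\frac\tau{4d}.
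$$
Thus $Y_{i,a}(\dot q_i-\dot q_i^f)\ge\tau/(4d)$ on $I$. If $\hat Y_{i,a}(\ell,\bar X)\ne Y_{i,a}$, then $Y_{i,a}\int_I\dot q_i^f\,dt\ge0$, and hence $Y_{i,a}\int_I\dot q_i\,dt\ge\tau^2/(8d)$. By the Cauchy–Schwarz inequality,
$$
\int_I\dot q_i^2\,dt\ge\frac{\tau^3}{32d^2}. \tag{18}
$$

*Step 4: some $Y$ defeats every guess.* Draw $Y$ uniformly at random. By Hoeffding's inequality, it differs from a given guess matrix in fewer than $Nm/4$ entries with probability at most
$$
\exp(-Nm/8)\le T^{-4N(p+2)} .
$$
By the union bound, some $Y$ differs from every guess matrix in at least $Nm/4$ entries. Fix this $Y$.

Now choose the colors successively. Once $a_0,\dots,a_{\ell-1}$ are chosen, the state $X(\ell)$ and its rounding $\bar X$ are determined. Let $a_\ell$ be a column in which $\hat Y(\ell,\bar X)$ has at least $N/4$ wrong entries. Summing (18) and using (5) gives
$$
\frac1N\sum_i\mathcal J_i^{\rm sur}(T)\ge\frac{T\tau^3}{128d^2}\ge\frac{c_3T}{(\log T)^2}.
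$$
Apply Lemma 3 to an agent whose cost is at least this average. It gives a test problem in which that agent has cost at least $c_3T/(4(\log T)^2)$. Finally, Lemma 2 gives $\log N\le c_4T\log T$ and $\log\log N\ge\log T$. Hence $\log N/(\log\log N)^3\le c_4T/(\log T)^2$, which proves (a). ∎

*Remark 3.* The memory restriction in (a) cannot be dropped. An agent that stores a private estimate of every neighbor's weight can learn alone, at a cost independent of $N$. Its memory then grows with its degree, and its compensation is no longer the output of a GNN with one weight vector per node.

## VIII. Conclusion

For fully actuated agents and GNNs with normalized aggregation, a local softmax in the backward pass gives every agent a Lyapunov guarantee of its own. The transient cost is logarithmic in the network size, and the long-run mean square error bound does not depend on that size. Constant-gain backpropagation has neither property. In the worst case over graphs, the logarithm is optimal for local training laws of bounded gain. It is optimal up to a power of $\log\log N$ for all deterministic local controllers with fixed memory and bounded gain.

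Open problems include closing that last gap, allowing communication delays and changing graphs, and removing the Taylor remainder for deep parameterizations.

## Appendix

*Proof of Lemma 1:* Since $\sum_j|S_{ij}|\le1$, induction over the layers confines all arguments of the layer maps to compact sets that do not depend on the graph. The first and second derivatives of the layer maps are bounded on these sets.

Let $D^{(\ell)}_{ij}\triangleq\|\partial\phi_i^{(\ell)}/\partial\theta_j\|$, so that $D^{(0)}=0$. For a constant $C$ independent of the graph, the chain rule and (2) give
$$
D^{(\ell)}\le C(I+|S|)\big(I+D^{(\ell-1)}\big)\le4C\,\Pi\big(I+D^{(\ell-1)}\big).
$$
Because $I\le(2\Pi)^{\ell-1}$, induction yields $D^{(\ell)}\le C_\ell\Pi^\ell$. This is the first bound.

For the second, put $\Delta\triangleq\max_j\|\theta_j'-\theta_j\|$ and differentiate along the segment $\theta+t(\theta'-\theta)$. Since $\Pi^\ell$ is row-stochastic, the first derivative of each $\phi_i^{(\ell)}$ has norm at most $C_\ell\Delta$. Let $E_\ell$ be the largest norm of a second derivative in layer $\ell$. The chain rule and $\sum_j|S_{ij}|\le1$ give $E_\ell\le C'(E_{\ell-1}+\Delta^2)$, with $E_0=0$ and $C'$ independent of the graph. Taylor's formula completes the proof. ∎

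*Proof of Lemma 2:* Let $d=4m$. By the Erdős–Sachs theorem [17], there is a $d$-regular graph $G_0$ with girth at least $2R+3$ and at most $d^{2R+3}$ nodes. Petersen's theorem [18] states that a regular graph of even degree decomposes into 2-factors, so $G_0$ decomposes into $2m$ of them. Orient their cycles, and give each label $a\in\mathbb Z_m$ to exactly two factors.

On $V(G_0)\times\mathbb Z_m$, join $(v,c)$ to $(v',c+a)$ for every oriented edge $v\to v'$ with label $a$. Set $\chi(v,c)\triangleq c$. Every node has two out-neighbors and two in-neighbors of each color. This graph covers $G_0$, so its girth is at least $2R+3$. Let $G$ be one of its connected components. Property 1 and the upper bound on $N$ follow.

Fix $o$. By the girth bound, every node at distance between $1$ and $R+1$ from $o$ has a unique neighbor closer to $o$, called its parent. For $i\in\bar{\mathcal N}_o^R$, every neighbor other than its parent is a child of $i$. In particular, $N\ge2^R$.

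Set $\theta_o^*=0$ and process the nodes $i\in\bar{\mathcal N}_o^R$ in order of distance from $o$. For each color $a$, either three or four of the neighbors of $i$ with that color are its children. If there are four, give each the value $Y_{i,a}/4$. If there are three, give each the value $(Y_{i,a}-\theta^*_{\pi(i)})/3$, where $\pi(i)$ is the parent of $i$. No node is assigned twice, and by induction all values lie in $[-1,1]$. Setting the remaining weights to zero proves property 2. ∎

*Proof of Lemma 3:* Take $\theta^*$ from Lemma 2 and keep the switching signal of the surrogate problem, extended arbitrarily after time $T$. On $[0,T)$, the forces in the two problems agree on $\bar{\mathcal N}_o^R$ and are bounded by one everywhere.

Let $\nu\triangleq\lceil8LT\rceil$. Let $\Delta_\ell(t)$ be the largest difference, in the maximum norm, between the states of the two problems over $\bar{\mathcal N}_o^{\ell k}$. Gronwall's inequality on the whole graph gives $\Delta_\nu(t)\le2T\exp(LT)$ for $t\le T$. For $\ell<\nu$, the forces agree on $\bar{\mathcal N}_o^{\ell k}$, so
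$$
\Delta_\ell(t)\le L\int_0^t\Delta_{\ell+1}(t')\,dt' .
$$
Iterate this inequality. Since $\nu!\ge\nu^\nu\exp(-\nu)$ and $\exp(2)<8$, we have $(LT)^\nu/\nu!\le\exp(-\nu)$. Together with $L\ge1$, this gives
$$
\Delta_0(t)\le2T\exp(LT)\frac{(LT)^\nu}{\nu!}\le2T\exp(-7T).
$$
The two signals $r_o$ differ by at most $2\Delta_0$. Their $L^2[0,T]$ norms therefore differ by at most $4T^{3/2}\exp(-7T)\le1$. ∎
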